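\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Quantile regression and optimal transport without duality]
{Shape-constrained quantile regression and optimal transport,
without duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Carlier, Chernozhukov, De Bie and Galichon (2020) show that the
Koenker and Bassett program, once constrained to be monotone in the
probability level, has the same value as a correlation maximization
problem under mean independence. Their proof relies on an
infinite-dimensional strong duality theorem. We give a short direct
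proof, which turns any admissible point of the first problem into an
admissible point of the second with almost the same value. It holds
for integrable data on any nonatomic probability space. An example
shows that ``almost'' cannot be removed.

\vspace{0.1cm}
\emph{Keywords:} quantile regression, mean independence, optimal
transport, purification

\vspace{0.1cm}
\emph{JEL Classification:} C21, C61
\end{abstract}

\maketitle

\section{Introduction}

The quantile regression method of Koenker and Bassett (1978) fits an
affine function of the regressors $X$ to the conditional $t$-quantile
of a scalar outcome $Y$. When $X$ is centered, the fitted coefficients
are the multipliers of the linear program
\[
\sup\{\E(V_tY)\;:\;V_t\in[0,1],\;\E(V_t)=1-t,\;\E(V_tX)=0\}.
\]
The variable $V_t$ records whether $Y$ lies above the fitted quantile,
so it ought to be nonincreasing in $t$, a property we write as
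$V_t\downarrow$. Imposing this and treating all levels at once gives
the shape-constrained problem
\begin{equation}\label{shape}
\sup\Big\{\E\Big(Y\int_0^1V_t\,dt\Big):
V_t\downarrow,\;V_t\in[0,1],\;\E(V_t)=1-t,\;\E(V_tX)=0\Big\}.
\end{equation}
The optimal transport approach of Carlier, Chernozhukov and Galichon
(2016) looks instead for a single latent rank $U$, through
\begin{equation}\label{corr}
\sup\{\E(UY)\;:\;U\sim\mathcal U([0,1]),\;\E(X\vert U)=0\}.
\end{equation}

The main theorem of Carlier, Chernozhukov, De Bie and Galichon (2020)
says that the two values agree.\footnote{This is Theorem 4.2 in the
arXiv version. The statement also appears, under stronger standing
assumptions, in Carlier, Chernozhukov and Galichon (2017), as Theorem
4.9 of the arXiv version.} To bound \eqref{shape} from above, these
authors condition on $(X,Y)$, introduce multipliers, exchange a
supremum and an infimum, and compute the support function of the set
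of monotone functions by an integration by parts in $BV$. This brings
them to the dual of \eqref{corr}, and they conclude by quoting the
absence of a duality gap from the 2016 paper.

None of these steps is needed here. The increments of $V_t$ over a
grid of mesh $1/n$ are nonnegative and add up to one. We replace them
by the indicators of a partition with the same moments, and then halve
the cells repeatedly to obtain $U$. Both operations are instances of
one lemma, which is proved in a few lines. Apart from basic
integration theory, the only outside results used are the
Banach--Alaoglu and Krein--Milman theorems.

The ingredients are known. Carlier et al.\ (2020) themselves take
increments of $V_t$ in their introduction, to rewrite the sample
version of \eqref{shape} as a problem over transport plans; see also
Rosenberg et al.\ (2022). The lemma is the purification theorem of
Dvoretzky, Wald and Wolfowitz (1951), and we prove it by the extreme
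point argument that Lindenstrauss (1966) gave for the convexity
theorem of Lyapunov (1940). Repeated halving is the classical way to
build a uniform variable on a nonatomic space. Rounding on a coarse
grid and then filling in each cell is a familiar way of comparing
Monge and Kantorovich values. The closest instance we know is Sokolov
(2024, Theorem 4.2), for simultaneous transport on compact spaces;
related density results under martingale constraints are in Nutz, Wang
and Zhang (2022) and Ercan (2026). Our contribution is to notice that
this scheme can be run on $(V_t)_t$ itself, and that it then proves
the whole theorem with neither transport plans nor dual variables.

Section \ref{sec-proof}, with the lemma proved in the appendix,
contains the complete argument. Section \ref{sec-space}, which is not
needed for it, explains why the lemma and the approximation appear.

\section{Equivalence of the two problems}\label{sec-proof}

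We work on a given nonatomic probability space
$(\Omega,\mathcal F,\PP)$, on which all random variables must be
defined. The data $X\in\R^N$ and $Y\in\R$ are only assumed to satisfy
\[
\E(\Vert X\Vert+\vert Y\vert)<+\infty,\qquad \E(X)=0.
\]
The constraints in \eqref{shape} are imposed for every $t\in[0,1]$, so
that $V_0=1$ and $V_1=0$ almost surely.\footnote{Imposing them for
almost every $t$ makes no difference. Monotonicity then gives
$\E(V_t)=1-t$ on all of $(0,1)$, hence
$\E\vert V_s-V_t\vert=\vert s-t\vert$ there, and $\E(V_tX)=0$ extends
to $(0,1)$ by dominated convergence. Resetting $V_0=1$ and $V_1=0$
does not change the objective.} We write $\sup\eqref{shape}$ and
$\sup\eqref{corr}$ for the two values.

\begin{thm}\label{main}
For every $(V_t)_t$ admissible for \eqref{shape} and every integer
$n\ge1$, there is a $U$ admissible for \eqref{corr} such that
\begin{equation}\label{bound}
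\Big\vert\,\E(UY)-\E\Big(Y\int_0^1V_t\,dt\Big)\Big\vert
\le\frac{\E\vert Y\vert}{n}.
\end{equation}
Moreover,
\[
\sup\eqref{shape}=\sup\eqref{corr}.
\]
\end{thm}

\begin{proof}
If $U$ is admissible for \eqref{corr}, then $V_t:=\one_{\{U>t\}}$ is
admissible for \eqref{shape} and $\int_0^1V_t\,dt=U$. Hence
$\sup\eqref{corr}\le\sup\eqref{shape}$. The reverse inequality follows
by letting $n\to\infty$ in \eqref{bound}, which we now prove. Put
$Z:=(1,X,Y)$.

\smallskip
\emph{Rounding.} The increments $p_k:=V_{k/n}-V_{(k+1)/n}$, for
$0\le k<n$, are nonnegative, add up to $1$, and satisfy $\E(p_k)=1/n$
and $\E(p_kX)=0$. Lemma \ref{pur} below gives a partition $(A_k)_k$ of
$\Omega$ with $\E(\one_{A_k}Z)=\E(p_kZ)$. Set
\[
U_n:=\sum_{k=0}^{n-1}\frac kn\,\one_{A_k},\qquad
R:=\sum_{k=0}^{n-1}\frac kn\,p_k=\frac1n\sum_{k=1}^{n}V_{k/n}.
\]
Then $\E(U_nY)=\E(RY)$, and for $m=n$ we have
\begin{equation}\label{grid}
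\PP(U_m=k/m)=1/m,\qquad \E(X\one_{\{U_m=k/m\}})=0\qquad(0\le k<m).
\end{equation}

\smallskip
\emph{Halving.} Suppose that $U_m$ satisfies \eqref{grid}. The same
lemma, with the two weights $\frac12\one_A$ and $\frac12\one_A$,
splits each level set $A$ of $U_m$ into two events on which $Z$ has
the same integral. Let $U_{2m}$ equal $U_m$ on the first and
$U_m+\frac1{2m}$ on the second. Then \eqref{grid} holds with $2m$ in
place of $m$. The resulting sequence $U_n,U_{2n},U_{4n},\dots$
increases to a limit $U\in[0,1]$, and
\[
0\le U-U_n\le\frac1{2n}+\frac1{4n}+\dots=\frac1n.
\]
For $f$ continuous on $[0,1]$, \eqref{grid} gives
$\E(f(U_m))=\frac1m\sum_{k<m}f(k/m)$ and $\E(f(U_m)X)=0$. By dominated
convergence, $\E(f(U))=\int_0^1f$ and $\E(f(U)X)=0$. Thus $U$ is
admissible for \eqref{corr}.

\smallskip
\emph{Comparing the values.} Since $R$ is the lower Riemann sum of
$t\mapsto V_t$, which decreases from $1$ to $0$, we have
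$0\le\int_0^1V_t\,dt-R\le1/n$. Using $\E(U_nY)=\E(RY)$, we get
\[
\E(UY)-\E\Big(Y\int_0^1V_t\,dt\Big)
=\E\Big(Y\Big[(U-U_n)-\Big(\int_0^1V_t\,dt-R\Big)\Big]\Big).
\]
The square bracket is a difference of two numbers in $[0,1/n]$, and
\eqref{bound} follows.
\end{proof}

Here is the lemma of Dvoretzky, Wald and Wolfowitz (1951) that we
applied twice. The appendix proves it in full.

\begin{lem}\label{pur}
Let $Z$ be an integrable random vector in $\R^d$, let $A$ be an event,
and let $p_0,\dots,p_{n-1}$ be nonnegative random variables with sum
$\one_A$. Then $A$ has a measurable partition $A_0,\dots,A_{n-1}$ such
that $\E(\one_{A_k}Z)=\E(p_kZ)$ for every $k$.
\end{lem}

\noindent\emph{Remark.} One may also read \eqref{corr} as a problem
over joint laws $\pi$ of $(U,X,Y)$, with the law of $(X,Y)$
prescribed. The theorem covers this reading too. The relaxed value is
at least $\sup\eqref{corr}$. It is at most $\sup\eqref{shape}$
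because, if $\pi(\cdot\,\vert x,y)$ is the conditional law of the
first coordinate, then $V_t:=\pi((t,1]\,\vert X,Y)$ is admissible for
\eqref{shape} and has the same value as $\pi$.

\section{The role of the probability space}\label{sec-space}

\subsection{Randomization and Lyapunov's theorem}

Let $(V_t)_t$ be admissible for \eqref{shape}. If $\Omega$ happens to
carry a uniform variable $\xi$ independent of $(X,Y,(V_t)_t)$, the
usual inverse transform
\[
U:=\int_0^1\one_{\{V_t>\xi\}}\,dt
\]
gives \eqref{bound} with no error. Indeed
$\{U>t\}\subset\{V_t>\xi\}\subset\{U\ge t\}$ and $\PP(V_t>\xi)=1-t$,
so $U$ is uniform and $\E(\one_{\{U>t\}}Z)=\E(V_tZ)$ for every $t$,
where $Z=(1,X,Y)$.

Nonatomicity does not provide such a $\xi$: there is none when
$\mathcal F=\sigma(X,Y)$. In fact, any proof of the equality of values
on a general nonatomic space also proves Lyapunov's convexity theorem,
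so a step like Lemma \ref{pur} is to be expected. To see this, note
that $V_t=1-t$ is always admissible for \eqref{shape}, so the equality
forces \eqref{corr} to have an admissible $U$. Given an integrable
vector $Z$ and events $A$, $B$, take for $X$ the centered version of
$(\one_A-\one_B)Z$. For $\lambda\in[0,1]$, the event
$C:=(A\cap\{U\le\lambda\})\cup(B\cap\{U>\lambda\})$ then satisfies
\[
\E(\one_CZ)=\lambda\,\E(\one_AZ)+(1-\lambda)\,\E(\one_BZ).
\]

\subsection{An example with no optimal rank}

The right-hand side of \eqref{bound} cannot in general be replaced by
zero. Let $\Omega=[0,1]\times\{-1,0,1\}$, with independent coordinates
$T$ and $I$, where $T$ is uniform, $\PP(I=0)=\frac12$ and
$\PP(I=1)=\PP(I=-1)=\frac14$. Put
\[
X:=(2\vert I\vert-1)T,\qquad Y:=2IT,
\]
so that $\E(X\vert T)=0$, $\E(Y)=0$ and $\vert Y\vert=T+X$.

\begin{prop}
For these data both values equal $1/6$. The supremum is attained in
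\eqref{shape} but not in \eqref{corr}.
\end{prop}

\begin{proof}
Let $S^\pm:=I\pm\one_{\{I=0\}}$ and
\[
V_t:=\tfrac12\big(\one_{\{1+S^+T>2t\}}+\one_{\{1+S^-T>2t\}}\big).
\]
The conditional expectation of $V_t$ given $(T,\vert I\vert)$ is
$\frac12(\one_{\{1+T>2t\}}+\one_{\{1-T>2t\}})$, a function of $T$
alone with mean $1-t$. As $X$ is a function of $(T,\vert I\vert)$ and
$\E(X\vert T)=0$, the family $(V_t)_t$ is admissible for
\eqref{shape}. Since $\int_0^1V_t\,dt=(1+IT)/2$, its value is
$\E(I^2T^2)=1/6$.

Now let $U$ be admissible for \eqref{corr}, and write $2U-1=SW$ with
$S\in\{-1,1\}$ and $W=\vert2U-1\vert$. Then $W$ is uniform,
$\E(S\vert W)=0$ and $\E(WX)=0$, so that
\[
2\,\E(UY)=\E(SWY)\le\E(W\vert Y\vert)=\E(WT)
=\tfrac13-\tfrac12\,\E\big((W-T)^2\big).
\]
By Theorem \ref{main}, both values are therefore $1/6$. If $U$ were
optimal, we would have, almost surely, $W=T$ and $S=I$ on $\{I\ne0\}$.
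On $\{I=0\}=[0,1]\times\{0\}$, the sign $S$ is some function $s(T)$.
Hence $\E(S\vert W)=s(T)/2\ne0$, a contradiction.
\end{proof}

\section*{Appendix}

\subsection*{Proof of Lemma \ref{pur}}

The set
\[
K:=\Big\{q\in L^\infty(\PP)^n\;:\;\sum_kq_k=\one_A,\;\;
q_k\ge0\text{ and }\E(q_kZ)=\E(p_kZ)\text{ for all }k\Big\}
\]
contains $(p_k)_k$ and is convex, bounded and weak-$*$ closed. By the
Banach--Alaoglu theorem it is weak-$*$ compact, so by the
Krein--Milman theorem it has an extreme point $q$.

Suppose that $r:=\min(q_i,q_j)$ is not almost surely zero for some
$i\ne j$. By nonatomicity, $\{r>0\}$ contains disjoint events
$B_0,\dots,B_d$ of positive probability. The $d+1$ vectors
$\E(r\one_{B_l}Z)\in\R^d$ are linearly dependent, so there are
$c_l\in[-1,1]$, not all zero, such that $h:=r\sum_lc_l\one_{B_l}$
satisfies $\E(hZ)=0$. Since $h\neq0$ and $\vert h\vert\le r$,
replacing $(q_i,q_j)$ by $(q_i\pm h,q_j\mp h)$ gives two distinct
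points of $K$ with midpoint $q$, which is impossible.

The $q_k$ therefore have disjoint supports up to null sets. As they
add up to $\one_A$, they are almost surely the indicators of a
partition of $A$. \qed

\end{document}
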